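# The Price of Consistency in Noise-Tolerant Stabilization of Antipodal Points on the $n$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Cheng stabilize two antipodal points on $\mathbb S^n$ with a hybrid controller that has $2n$ modes, is centrally synergistic, and is consistent, meaning insensitive to the sign of the measurement. We determine, up to absolute constants, how well any consistent finite-mode controller for this kinematic problem can perform under measurement noise. Suppose that the controller has at most $N\ge2$ modes and must approach the target, without stalling or chattering, under all noise of size $\rho\le\rho_0$, where $\rho_0$ is an absolute constant. Then the least worst-case integral of the commanded speed is of order
$$1+\rho\ln\Big(1+\frac n{\ln N}\Big).$$
The lower bound allows arbitrary gains and discontinuous feedback laws. The upper bound is attained by an explicit smooth centrally synergistic family. In particular, two consistent modes tolerate a dimension-independent noise level, while the $2n$-mode design tolerates only $O(n^{-1/5})$ for every choice of its parameters. Keeping the motion bounded as well requires exponentially many consistent modes, although two inconsistent modes suffice.

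## I. Introduction

A rigid-body attitude is represented by two opposite unit quaternions, so attitude control leads to the stabilization of a pair of antipodal points on a sphere. Such a pair cannot be stabilized globally and robustly by memoryless feedback [2], and the usual remedy is a hybrid controller with a logic variable [3], [4]. Two further properties are desirable. The controller should be *consistent*, so that the sign of the measurement is irrelevant [5]. It should also avoid *unwinding*, that is, motion much longer than the distance to the target [6].

Synergistic controllers switch with hysteresis among the gradients of several potential functions [7]–[9]. Tong and Cheng [1] constructed $2n$ such functions on $\mathbb S^n$ by angular warping of a quadratic form. Their family is consistent. It is also central, meaning that every mode stabilizes both target points. They prove robustness to sufficiently small measurement noise, without quantifying the admissible level.

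This leaves open how much noise a consistent controller can tolerate, and at what cost. The hysteresis width of the two-mode controller in [4] can be matched to a given noise level, but that controller is neither consistent nor central. The path-lifting mechanism of [5] removes the sign ambiguity by storing a point of the sphere, and so has a continuum of logic states. Montgomery and Sanfelice [10] stabilize a point of any compact connected manifold with two vector fields. On projective space this already gives two consistent modes. To our knowledge, these works give neither a dimension-independent noise level for finitely many consistent modes nor a lower bound relating noise, modes and motion.

We measure motion by the *travel*, the integral of the commanded speed. Our contributions are threefold.

1. We prove that every consistent $N$-mode controller that tolerates noise $\rho\le1/4$ has worst-case travel at least of order $1+\rho\ln(1+n/\ln N)$.
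2. We attain this order for all $n\ge1$, $N\ge2$ and $\rho\le\rho_0$ with a consistent centrally synergistic gradient controller. An inconsistent central variant has bounded travel, so the logarithmic term is due to consistency alone.
3. We show that the feedback laws of [1] tolerate noise of size at most $O(n^{-1/5})$, whatever the matrix, gains and switching sets.

The results concern the kinematic model of [1] and controllers whose memory is constant during flows. The constants are not optimized, and the lower bounds are informative only in high dimension. In particular, they do not restrict the attitude case $n=3$.

Several tools come from elsewhere. It is classical that measurement noise can convexify a feedback law [11], [3]. We combine this with a projection argument inspired by Lasry–Lions regularization [12] and by the explicit Kirszbraun formula of [13]. We then take a union bound over switching sequences, as Dettmann, Jungers and Mason [14] do for linear switched systems, with concentration of measure in place of their determinant estimate.

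Section II sets up the problem, and Section III gives the matching bounds. Section IV treats angular warping, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notations and Lemmas

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb S^n$ and $\mathbb B$ for the unit sphere and closed unit ball of $\mathbb R^{n+1}$. Let $\Pi(x)=I-xx^\top$, and let $\mathsf m$ be the uniform probability measure on $\mathbb S^n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $X\ne0$, put $\hat X=X/|X|$. For nonzero $X,Y$ and $x\in\mathbb S^n$,
$$|X-Y|^2=(|X|-|Y|)^2+|X||Y|\,|\hat X-\hat Y|^2,\qquad |\hat X-x|\le2|X-x|.\tag{1}$$

An odd function has median zero, so Lévy's concentration inequality takes the following form.

**Lemma 1** ([15, Prop. 1.3 and Thm. 2.3]). *Let $n\ge2$, and let $f:\mathbb S^n\to\mathbb R$ be odd and $L$-Lipschitz. Then, for all $t>0$,*
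$$\mathsf m\{|f|\ge t\}\le2\exp\big(-(n-1)t^2/(2L^2)\big).$$

The next lemma replaces an arbitrary bounded field by a local average whose Lipschitz constant does not depend on $n$.

**Lemma 2.** *Let $g:\mathbb S^n\to\mathbb B$ be any odd map, and let $h>0$. There is an odd $(2/h)$-Lipschitz map $w:\mathbb S^n\to\mathbb B$ such that*
$$w(x)\in\operatorname{conv}\{g(z):z\in\mathbb S^n,\ |z-x|\le4h\}\qquad\text{for all }x\in\mathbb S^n.$$

*Proof.* Choose a finite set $Z=-Z\subset\mathbb S^n$ that has a point within distance $h$ of every unit vector. Let $(u,hw)$ be the point nearest to $(2x,0)$ in the polytope $\operatorname{conv}\{(z,hg(z)):z\in Z\}$. The polytope is centrally symmetric, and projection onto it is nonexpansive. Hence $w=w(x)$ is odd and $(2/h)$-Lipschitz.

Write $(u,hw)$ as a convex combination, with positive weights, of points $(z_i,hg(z_i))$, $z_i\in Z$. Put $p=2x-u$, so that $|p|\ge1$. By the optimality condition for the projection, each $z_i$ maximizes $p^\top z-h^2w^\top g(z)$ over $Z$. We have $p^\top z=|p|(1-|z-\hat p|^2/2)$. Comparing $z_i$ with a point of $Z$ within $h$ of $\hat p$ therefore gives
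$$|z_i-\hat p|^2\le h^2+4h^2/|p|\le5h^2.$$
Consequently $|2x-(|p|+1)\hat p|=|u-\hat p|\le\sqrt5h$, and (1) gives $|x-\hat p|\le\sqrt5h/2$. Thus $|z_i-x|\le3\sqrt5h/2<4h$. ∎

### B. Problem Formulation

As in [1], the plant is
$$\dot x=\Pi(x)\omega,\qquad x\in\mathbb S^n,\quad\omega\in\mathbb R^{n+1},\tag{2}$$
and the target is $\mathcal A_0=\{r,-r\}$ for a given $r\in\mathbb S^n$.

A *controller* $\mathcal K$ consists of a finite set $\mathbb Q$ of modes, a feedback $\kappa:\mathbb S^n\times\mathbb Q\to\mathbb R^{n+1}$, flow and jump sets with $\mathcal F\cup\mathcal J=\mathbb S^n\times\mathbb Q$, and a jump map $G:\mathcal J\rightrightarrows\mathbb Q$ with nonempty values. No regularity is assumed.

A *$\rho$-solution* is a solution, in the sense of [3], of
$$\begin{cases}\dot x=\Pi(x)\kappa(y,q),\quad\dot q=0,&(y,q)\in\mathcal F,\\ x^+=x,\quad q^+\in G(y,q),&(y,q)\in\mathcal J,\end{cases}\tag{3}$$
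together with a measurement $y\in\mathbb S^n$ satisfying $|y-x|\le\rho$. Both $y$ and $\omega=\kappa(y,q)$ are required to be measurable during flows. A solution is *complete* if its flow time or its number of jumps is infinite. Its *travel* is $\int|\omega|\,dt$.

Following [3], the measurement is a function of hybrid time, so it may change between two jumps at the same instant. An infinite sequence of such jumps models chattering.

**Definition 1.** The controller is *consistent* if $\kappa(-y,q)=-\kappa(y,q)$ for all $(y,q)$.

For $n=3$, this makes the commanded body angular velocity the same for both quaternions of an attitude. We impose no symmetry on $\mathcal F$, $\mathcal J$ or $G$.

**Definition 2.** Let $0<\rho\le1/4$ and $\mathcal A_\rho=\{x\in\mathbb S^n:|\Pi(r)x|\le2\rho\}$. The controller *tolerates* $\rho$ if every complete $\rho$-solution reaches $\mathcal A_\rho$. Its *worst-case travel* $\ell(\mathcal K,\rho)$ is the supremum of the travel over all $\rho$-solutions, complete or not, that stay outside $\mathcal A_\rho$.

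**Remark 1.** If $y^\top\kappa(y,q)=0$, as for gradient feedback, then $\sqrt{1-\rho^2}\,|\omega|\le|\dot x|\le|\omega|$. Travel is then essentially path length, including any oscillation forced by the noise. Every point is within geodesic distance $\pi/2$ of $\mathcal A_0$, so large travel is a quantitative form of unwinding. An off-sphere measurement can first be normalized, which at most doubles its error by (1).

**Definition 3** ([1], [7]). Let $U(\cdot,q)$, $q\in\mathbb Q$, be nonnegative $C^1$ functions on $\mathbb S^n$ that vanish exactly on $\mathcal A_0$. Put $\mu_U(x,q)=U(x,q)-\min_pU(x,p)$. The family is *centrally synergistic with gap exceeding* $\delta>0$ if, for some $\bar\delta>\delta$, we have $\mu_U(x,q)\ge\bar\delta$ whenever $x\notin\mathcal A_0$ and $\Pi(x)\nabla U(x,q)=0$.

The associated controller is
$$\begin{gathered}\kappa(y,q)=-\Pi(y)\nabla U(y,q),\qquad G(y,q)=\arg\min_pU(y,p),\\ \mathcal F=\{\mu_U\le\delta\},\qquad\mathcal J=\{\mu_U\ge\delta\}.\end{gathered}\tag{4}$$
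It is consistent when every $U(\cdot,q)$ is even.

**Problem 1.** Determine the order of $\ell^*(n,N,\rho)$, the infimum of $\ell(\mathcal K,\rho)$ over consistent controllers on $\mathbb S^n$ that have at most $N$ modes and tolerate $\rho$.

## III. Main Results

We first bound the travel of every consistent controller from below. We then construct a centrally synergistic family that meets the bound.

### A. A Lower Bound for Consistent Controllers

Fix $\rho$. Call $(x,q)$ *settled* if $(y,q)\notin\mathcal J$ for every $y\in\mathbb S^n$ with $|y-x|\le\rho$. All these pairs $(y,q)$ then belong to $\mathcal F$.

**Lemma 3.** *The following statements hold for every controller.*

1. *Suppose that it tolerates $\rho$ and that $x\notin\mathcal A_\rho$. From any $(x,q_0)$, some $\rho$-solution reaches a settled pair $(x,q)$ by finitely many jumps. For every settled $(x,q)$, we have $\kappa(y,q)\ne0$ whenever $|y-x|\le\rho$.*
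2. *Let $(z_i,q)\in\mathcal F$ and $\tau_i>0$ for finitely many $i$. Suppose that $h:=\sum_i\tau_i|\kappa(z_i,q)|\le1/2$ and that $|z_i-x|\le\rho-2h$ for all $i$. Then some $\rho$-solution flows in mode $q$ from $x$ to the normalization of $x+\sum_i\tau_i\kappa(z_i,q)$. It stays within $2h$ of $x$ and has travel at least $h/2$.*

*Proof.* 1) While the pair is not settled, choose a measurement that allows a jump, and jump. If this never stopped, it would give a complete solution with constant $x\notin\mathcal A_\rho$. So would holding a measurement with $\kappa(y,q)=0$ at a settled pair.

2) Let $X(\tau)$ start at $x$ and move with velocity $\kappa(z_i,q)$ for a duration $\tau_i$, for each $i$ in turn. Then $|X-x|\le h$ and $|\hat X-x|\le2h$. On the $i$th piece,
$$\frac{d\hat X}{d\tau}=\frac{\Pi(\hat X)\kappa(z_i,q)}{|X|}.$$
After the time change $dt=d\tau/|X|$, the curve $\hat X$ solves (3) with $y=z_i$. Its travel is at least $h/(1+h)\ge h/2$. ∎

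The next theorem, proved in Appendix A, shows that noise can keep most initial states moving while they remain almost as far from the target as possible.

**Theorem 1.** *Let a consistent controller with at most $N$ modes, $N\ge2$, tolerate $\rho\in(0,1/4]$. Let $K\ge1$ be an integer such that*
$$64^K\le\frac{(n-1)\rho^2}{16\ln N}.\tag{5}$$
*Then, for every $x$ outside a set of measure at most $N^{-4^K}$ and every mode $q$, some $\rho$-solution from $(x,q)$ has travel at least $K\rho/12$ and stays in the band $\{z\in\mathbb S^n:|r^\top z|\le\rho\}$.*

*Moreover, for every $n\ge1$, whether or not such a $K$ exists,*
$$\ell(\mathcal K,\rho)\ge c\Big(1+\rho\ln\Big(1+\frac n{\ln N}\Big)\Big).\tag{6}$$

**Remark 2.** The proof uses only the number of distinct laws $\kappa(\cdot,q)$. Adding logic states that share the same $N$ laws therefore does not help. Timers and other states that evolve during flows are outside the model.

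### B. Construction of a Centrally Synergistic Family

The construction uses a chain of subspaces that ends at the target line. The controller first creates a component of size $O(\rho)$ in a subspace of about half the dimension, then in the next subspace, and so on. Each stage costs travel $O(\rho)$. The last stage goes directly from dimension about $\ln N$ to the target line.

Set
$$d=\min\big\{n,\max\{1,\lfloor\log_3(N/2)\rfloor\}\big\},\qquad s=1+\Big\lceil\log_2\frac{n+1}{d+1}\Big\rceil.$$
Either $d=n$ or $d+1\ge c\ln N$. Hence
$$s\le C\big(1+\ln(1+n/\ln N)\big).\tag{7}$$
Choose subspaces $\mathbb Rr=F_0\subset F_1\subset\dots\subset F_s=\mathbb R^{n+1}$ with $\dim F_j=\min\{n+1,2^{j-1}(d+1)\}$ for $j\ge1$. Let $E_j=F_j\cap F_{j-1}^\perp$. Then $\dim E_1=d$, and for $j\ge2$ there is a linear isometric embedding $I_j:E_j\to F_{j-1}$.

If $d=1$, let $Y$ consist of one unit vector of $E_1$. Otherwise, let $Y$ be a maximal set of unit vectors of $E_1$ at mutual distances greater than one. Comparing volumes gives $|Y|\le3^d\le N/2$ in this case. In both cases, $\max_{b\in Y}|b^\top v|\ge|v|/2$ for all $v\in E_1$.

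Take $\mathbb Q=Y\times\{+,-\}$, so that $|\mathbb Q|\le N$. For $q=(b,\pm)$, define $B_{j,q}:E_j\to F_{j-1}$ by
$$B_{1,q}v=\pm(b^\top v)r,\qquad B_{j,q}=\pm I_j\quad(j\ge2).$$
These maps have norm at most one. Since both signs occur,
$$\max_{q}|z+B_{j,q}v|^2\ge|v|^2/4\qquad(z\in F_{j-1},\ v\in E_j).\tag{8}$$

Fix the following smooth functions, independently of $n$, $N$ and $\rho$.

- The function $\alpha:\mathbb R\to[0,1]$ equals $1$ on $[3,10]$ and vanishes outside $(2,11)$. Put $\alpha_j=\alpha$ for $j\ge1$. Let $\alpha_0$ equal $\alpha$ on $(-\infty,10]$ and $1$ on $[10,\infty)$.
- The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,5]$ and $0$ on $[6,\infty)$.
- The function $\varsigma$ is the convolution of $t\mapsto\max\{12,t\}$ with a smooth even probability density supported in $[-1,1]$.

The saturation $\sigma(v)=v/\varsigma(|v|)$ is smooth and odd, and
$$|\sigma(v)|\le1,\qquad\sigma(v)=\frac v{12}\ \text{ if }|v|\le11,\qquad|\sigma(v)|^2\ge\frac15\ \text{ if }|v|^2\ge39.\tag{9}$$

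Let $P_j$ be the orthogonal projection onto $F_j$. For $\xi\in\mathbb R^{n+1}$, write $H_j(\xi)=|P_j\xi|$ and $\xi_j=(P_j-P_{j-1})\xi$. For parameters $a,\varepsilon>0$, define
$$\begin{aligned}
V(\xi)&=\sum_{j=0}^{s-1}\int_{H_j(\xi)}^{1/a}\alpha_j(t)\,dt,\\
L_{j,q}(\xi)&=\big|P_{j-1}\xi+B_{j,q}\sigma(\xi_j)\big|^2,\\
W_q(\xi)&=\sum_{j=1}^s\chi\big(H_{j-1}(\xi)\big)\Big(1-\chi\big(H_j(\xi)-2\big)\Big)L_{j,q}(\xi).
\end{aligned}\tag{10}$$
The family and its hysteresis width are
$$U(x,q)=a\big(V(x/a)-\varepsilon W_q(x/a)\big),\qquad\delta=a\varepsilon/80.\tag{11}$$
The common term $V$ amplifies components that are already well above the noise level. The term $W_q$ creates such a component in the next subspace.

**Theorem 2.** *There are absolute constants $\varepsilon,\nu\in(0,1/4)$ with the following property. Let $n\ge1$, $N\ge2$, $0<\rho\le\rho_0:=\nu^2$ and $a=\rho/\nu$.*

1. *The family (11) is smooth, even and centrally synergistic with gap exceeding $\delta$.*
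2. *Its controller (4) tolerates $\rho$. Every $\rho$-solution jumps at most $Cs$ times, and every complete one satisfies $\limsup_{t\to\infty}|\Pi(r)x|\le\rho$.*
3. *Its worst-case travel is at most $3\pi/2+C\rho s$.*

The proof is in Appendix B.

**Remark 3.** The proof also gives a form of tolerance to switching faults. A trajectory that starts with $|r^\top x|>4a$ reaches $\mathcal A_\rho$ under an arbitrary measurable switching signal and arbitrary noise of size $\rho$.

The next proposition, also proved in Appendix B, shows that centrality by itself has no cost in the dimension.

**Proposition 1.** *For every $n\ge1$ and $0<\rho\le\rho_0$, there is a centrally synergistic family of two functions, not required to be even, whose controller (4) tolerates $\rho$ with worst-case travel at most $3\pi/2+C\rho$.*

### C. The Optimal Trade-Off

Theorems 1 and 2, together with (7), solve Problem 1 for $\rho\le\rho_0$.

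**Theorem 3.** *There are absolute constants $c_*,C_*>0$ such that, for all $n\ge1$, $N\ge2$ and $0<\rho\le\rho_0$,*
$$c_*\Big(1+\rho\ln\Big(1+\frac n{\ln N}\Big)\Big)\le\ell^*(n,N,\rho)\le C_*\Big(1+\rho\ln\Big(1+\frac n{\ln N}\Big)\Big).$$
*A centrally synergistic gradient controller satisfies the upper bound.*

**Corollary 1.** *Let $0<\rho\le\rho_0$.*

1. *For $2\le N\le e^{2\sqrt n}$, the value $\ell^*(n,N,\rho)$ is of order $1+\rho\ln(n+1)$. In particular, $2n$ modes improve on two modes by at most a constant factor.*
2. *Fix a travel budget $\bar\ell\ge3C_*$, and let $N\ge2$. A consistent controller with at most $N$ modes that tolerates $\rho$ within this budget exists if $\ln N\ge ne^{-\bar\ell/(4C_*\rho)}$, and only if $\ln N\ge ne^{-\bar\ell/(c_*\rho)}$.*

*Proof.* In 1), we have $\sqrt n/2\le n/\ln N\le2n$. In 2), necessity follows by rearranging the lower bound. The sufficient condition gives $\ln(1+n/\ln N)\le1+\bar\ell/(4C_*\rho)$, so the upper bound is at most $2C_*+\bar\ell/4\le\bar\ell$. ∎

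Thus, at a fixed noise level $\rho\le\rho_0$ and a fixed budget $\bar\ell\ge3C_*$, the least number of consistent modes is $e^{\Theta(n)}$ as $n\to\infty$.

## IV. Application to Angular Warping

We now compare Theorem 2 with the design of [1]. Let $M$ be symmetric with $Mr=0$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $M$ in $r^\perp$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Each mode $q$ has a direction $u_q\in\{\pm v_1,\dots,\pm v_n\}$, and
$$\begin{gathered}\mathcal T(x,q)=e^{\theta(x)(u_qr^\top-ru_q^\top)}x,\qquad U^{\rm w}(x,q)=\mathcal T(x,q)^\top M\,\mathcal T(x,q),\\ \kappa(y,q)=-\gamma\,\Pi(y)\nabla U^{\rm w}(y,q).\end{gathered}\tag{12}$$
Here $\theta$ is a differentiable warping angle and $\gamma>0$ is a gain.

**Proposition 2.** *If a controller with the feedback laws (12) tolerates $\rho\in(0,1/4]$, then $\rho<10\,n^{-1/5}$. This holds for every choice of $M$, $\theta$, $\gamma$, $\mathcal F$, $\mathcal J$ and $G$.*

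The proof is in Appendix C.

**Remark 4.** Above this level, the closed loop has a chattering, constant or periodic solution far from the target. We do not claim that the exponent $1/5$ is sharp. The proposition shows that no retuning of the warped family gives the dimension-independent tolerance that (11) achieves with two modes.

## V. Conclusion

For the kinematic model on $\mathbb S^n$ and noise below an absolute constant, we determined the order of the least worst-case travel of consistent finite-mode controllers, jointly in the dimension, the number of modes and the noise level. The design of [1] can be improved to two modes and a dimension-independent noise tolerance while remaining central and consistent. At such a noise level, travel that is unbounded in $n$ cannot be avoided with subexponentially many modes. Sharp constants and controllers with timers remain open.

## Appendix

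### A. Proof of Theorem 1

Put $h=\rho/6$. Let $g_q=\kappa(\cdot,q)/|\kappa(\cdot,q)|$, with $g_q=0$ where the feedback vanishes. By consistency, $g_q$ is odd. Let $w_q$ be the map given by Lemma 2, and define
$$\Phi_q(x)=\frac{x+hw_q(x)}{|x+hw_q(x)|}.$$
The numerator is $3$-Lipschitz and has norm at least $1-h\ge3/4$. By (1), the odd map $\Phi_q$ is $4$-Lipschitz.

*One step.* Start from any mode at a point $x\notin\mathcal A_\rho$. By Lemma 3(1), we can jump to a settled pair $(x,q)$. Write $w_q(x)=\sum_it_ig_q(z_i)$ as a finite convex combination with $t_i>0$ and $|z_i-x|\le4h=\rho-2h$. Then $(z_i,q)\in\mathcal F$ and $\kappa(z_i,q)\ne0$. Apply Lemma 3(2) with $\tau_i=ht_i/|\kappa(z_i,q)|$. The solution continues to $\Phi_q(x)$, stays within $\rho/3$ of $x$, and has travel at least $\rho/12$.

*Counting sequences of modes.* There are at most $2N^K$ sequences $(q_1,\dots,q_k)$ with $0\le k\le K$. For each of them, the function
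$$x\mapsto r^\top(\Phi_{q_k}\circ\dots\circ\Phi_{q_1})(x)$$
is odd and $4^K$-Lipschitz. By Lemma 1 and (5), the set on which at least one of these functions has absolute value at least $\rho/2$ has measure at most
$$4N^K\exp\Big(-\frac{(n-1)\rho^2}{8\cdot16^K}\Big)\le N^{K+2-2\cdot4^K}\le N^{-4^K}.$$

Take $x$ outside this set and perform successive steps. Whichever modes occur, each of the first $K$ steps starts at a point $z$ with $|r^\top z|<\rho/2$ and therefore stays in the band $|r^\top z|\le\rho$. The band is disjoint from $\mathcal A_\rho$ because $1-\rho^2>4\rho^2$. Hence all $K$ steps can be performed, which proves the first assertion.

*Proof of (6).* Perform successive steps from a point of $r^\perp$. If the solution never meets $\mathcal A_\rho$, its travel is unbounded. Otherwise, before first meeting $\mathcal A_\rho$, it covers a geodesic distance of at least $\pi/2-\arcsin(2\rho)\ge\pi/3$. In either case $\ell(\mathcal K,\rho)\ge1$, which suffices for $n=1$.

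For $n\ge2$, the first assertion gives
$$\ell(\mathcal K,\rho)\ge\frac\rho{12}\Big\lfloor\log_{64}\frac{(n-1)\rho^2}{16\ln N}\Big\rfloor\ge\frac{\rho}{12\ln64}\ln\frac n{\ln N}-C.$$
The first inequality is trivial when the integer part is nonpositive. The second uses $\rho\ln(1/\rho)\le1$. Combining this with $\ell(\mathcal K,\rho)\ge1$ and $\ln(1+t)\le1+\max\{0,\ln t\}$ proves (6). ∎

### B. Proofs of Theorem 2 and Proposition 1

*Choice of constants.* The functions in (10) are smooth because $\alpha_j$ vanishes near zero and the cutoffs are constant near zero. They are even because $\sigma$ is odd. We have $H_0\le\dots\le H_s$, and wherever the norms involved are positive,
$$\nabla H_j=\frac{P_j\xi}{H_j},\qquad\xi^\top\nabla H_j=H_j,\qquad\|\nabla^2H_j\|\le\frac1{H_j},\qquad\nabla H_i^\top\nabla H_j=\frac{H_i}{H_j}\quad(i\le j).\tag{13}$$

The $j$th term of $W_q$ is supported in $\{H_{j-1}\le6,\ H_j\ge7\}$. These closed sets are pairwise disjoint, so it suffices to estimate one term. On its support, $|P_{j-1}\xi|\le6$. Each cutoff varies only where the corresponding norm lies in $[5,8]$. The quantities $|\sigma|$, $\|D\sigma\|$, $\|D^2\sigma\|$ and $|D\sigma(v)v|$ have absolute bounds, because $\sigma(v)$ is a fixed radial multiple of $v$ that equals $v/12$ for $|v|\le11$ and $\hat v$ for $|v|\ge13$. The product rule and (13) therefore give an absolute constant $C_0\ge1$ such that
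$$|W_q|,\quad|\nabla W_q|,\quad\|\nabla^2W_q\|,\quad|\xi^\top\nabla W_q|\ \le\ C_0\qquad\text{on }\mathbb R^{n+1}.\tag{14}$$
Set
$$\varepsilon=\frac1{13C_0},\qquad c_0=\min\Big\{\frac1{220},\frac\varepsilon{10}\Big\},\qquad\nu=\frac{c_0}{30C_0}.$$
Then $\rho\le a\le\nu\le1/(6600C_0)$.

For $x,y\in\mathbb S^n$ with $|x-y|\le\rho$, write $\xi=x/a$ and $\eta=y/a$, so that $|\xi-\eta|\le\nu$. Write also $\omega=\kappa(y,q)$ and $\dot x=\Pi(x)\omega$. By (11),
$$\mu_U(y,q)=80\,\delta\,\big(\max_pW_p(\eta)-W_q(\eta)\big).\tag{15}$$

**Lemma 4.** *The following pointwise estimates hold.*

*(a) Suppose that $1\le j\le s-1$ and $4\le H_j(\xi)\le9$, or that $j=0$ and $4\le H_0(\xi)\le12$. Then, in every mode,*
$$\nabla H_j(\xi)^\top\dot x\ge\tfrac{c_0}2\max\{1,|\omega|\}.$$

*(b) Suppose that $1\le j\le s$, $H_{j-1}(\xi)\le4$, $H_j(\xi)\ge9$ and $\mu_U(y,q)\le2\delta$. Then*
$$\nabla W_q(\xi)^\top\dot x\ge\tfrac{c_0}2\max\{1,|\omega|\}.$$

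*(c) If $H_0(\xi)\ge12$, then $\mu_U(y,q)=0$ and $\omega=\operatorname{sgn}(r^\top x)\,\Pi(y)r$ in every mode.*

*Proof.* Put $\beta_i=\alpha_i(H_i(\eta))$ for $0\le i\le s-1$, and $\beta=\sum_i\beta_i$. Call $i$ *active* if $\beta_i>0$. Then $\omega=\Pi(y)e$, where
$$e=\sum_{i\text{ active}}\beta_i\nabla H_i(\eta)+\varepsilon\nabla W_q(\eta),\qquad|\dot x|\le|\omega|\le|e|\le\beta+1.$$

In cases (a) and (b), $H_0(\xi)\le12$, so every active index satisfies $2\le H_i(\eta)\le13$. By (13) and (14),
$$|y^\top e|=a|\eta^\top e|\le a(13\beta+1).$$
Also $|x^\top\omega|=|(x-y)^\top\omega|\le\rho(\beta+1)$. Hence $|\dot x-e|\le14\nu(\beta+1)$. If a function $f$ has gradient and Hessian bounded by $C_0$ on the segment $[\xi,\eta]$, it follows that
$$\nabla f(\xi)^\top\dot x\ge\nabla f(\eta)^\top e-15C_0\nu(\beta+1)=\nabla f(\eta)^\top e-\tfrac{c_0}2(\beta+1).$$
This applies to $f=H_j$ in (a) and to $f=W_q$ in (b). It remains to show that $\nabla f(\eta)^\top e\ge c_0(\beta+1)$ in each case.

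*Case (a).* Here $\beta_j=1$, so $\beta\ge1$. By (13) and (14),
$$\nabla H_j(\eta)^\top e\ge\frac{2\beta-1}{13}\ge\frac{\beta+1}{26}\ge c_0(\beta+1).$$

*Case (b).* Here $H_{j-1}(\eta)<5$ and $H_j(\eta)>8$. Thus $W_p=L_{j,p}$ near $\eta$ for every $p$, and $|\eta_j|^2\ge39$. By (8) and (9), $\max_pW_p(\eta)\ge1/20$. By (15), $W_q(\eta)\ge1/40$.

Let $m=P_{j-1}\eta+B_{j,q}\sigma(\eta_j)$. Then $|m|^2=W_q(\eta)$ and $P_{j-1}\nabla W_q(\eta)=2m$, so $|\nabla W_q(\eta)|^2\ge1/10$. For an active index $i<j$,
$$\nabla W_q(\eta)^\top\nabla H_i(\eta)=2m^\top\nabla H_i(\eta)\ge2\big(H_i(\eta)-1\big)\ge2.$$
For an active index $i\ge j$, we have $|\eta_j|\le H_i(\eta)<11$. By (9), $W_q$ agrees near $\eta$ with a quadratic form in the $F_j$-component. Euler's identity gives
$$\nabla W_q(\eta)^\top\nabla H_i(\eta)=\frac{2W_q(\eta)}{H_i(\eta)}\ge\frac1{220}.$$
Summing, $\nabla W_q(\eta)^\top e\ge\beta/220+\varepsilon/10\ge c_0(\beta+1)$.

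*Case (c).* All $H_i(\eta)$ exceed $11$. Hence every $W_p$ vanishes near $\eta$, and the only active index is $0$, with $\beta_0=1$. Finally, $r^\top x$ and $r^\top y$ have the same sign. ∎

*Central synergy.* On the sphere, $H_s(\xi)=1/a>12$. By considering the least $j$ with $H_j(\xi)>4$, we see that the following regions cover the sphere:
$$\begin{aligned}
R_*&=\{H_0\ge12\},&R_j&=\{4<H_j<9\}\quad(1\le j\le s-1),\\
R_0&=\{4<H_0<12\},&R_j'&=\{H_{j-1}\le4,\ H_j\ge9\}\quad(1\le j\le s).
\end{aligned}$$
If $H_0(\xi)\ge11$, then $U(x,q)=1-|r^\top x|$. Otherwise $V(\xi)\ge1/a-11>1>\varepsilon W_q(\xi)$. Thus $U(\cdot,q)$ is nonnegative and vanishes exactly on $\mathcal A_0$.

If $x\notin\mathcal A_0$ and $\mu_U(x,q)\le2\delta$, Lemma 4 with $y=x$ shows that $\Pi(x)\nabla U(x,q)\ne0$. This proves statement 1 with $\bar\delta=2\delta$.

*Jumps.* At a jump from $q$ to $p$, (14) and (15) give
$$W_p(\xi)-W_q(\xi)\ge\frac1{80}-2C_0\nu>0.\tag{16}$$
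The function $\max_{p'}W_{p'}-W_p$ is $2C_0$-Lipschitz. It vanishes at the scaled measurement of this jump and is at least $1/80$ at that of the next jump. The states at two consecutive jumps are therefore at distance at least
$$a\Big(\frac1{160C_0}-2\nu\Big)\ge\frac a{320C_0}.\tag{17}$$

*Motion outside $R_*$.* Consider any $\rho$-solution. By Lemma 4(a), for $j\le s-1$ the function $H_j$ cannot decrease across any subinterval of $[4,9]$, and $H_0$ cannot decrease across any subinterval of $[4,12]$. Also, $H_s$ is constant. Hence $R_*$ and all the sets $\{H_j>4\}$ and $\{H_j\ge9\}$ are forward invariant. Each of the $2s$ regions $R_j$, $R_j'$ is a difference of two such sets, so the solution occupies it during a single interval of hybrid time.

In $R_j$, the function $H_j(\xi)$ is bounded and is unchanged by jumps. In $R_j'$, the function $W_q(\xi)$ is bounded by (14) and increases at jumps by (16). During flows, Lemma 4 shows that the respective function increases at a rate of at least
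$$\frac{c_0}{2a}\max\{1,|\omega|\}.$$
The flow time and the travel in each region are thus at most $Ca$. In total, they are at most $Cas$ outside $R_*$. No jump occurs in $R_*$, so (17) bounds the number of jumps by $Cs$. In particular, every complete solution has infinite flow time and enters $R_*$.

*Motion in $R_*$.* By symmetry, assume $r^\top x>0$, and write $r^\top x=\cos\vartheta$ with $0\le\vartheta<\pi/2$. Since $|\Pi(x)r|=\sin\vartheta$ and $|\Pi(x)y|\le\rho$, Lemma 4(c) gives
$$r^\top\dot x=\sin^2\vartheta-(r^\top y)\,r^\top\Pi(x)y\ge\sin\vartheta\,(\sin\vartheta-\rho).$$
Thus $\dot\vartheta\le\rho-\sin\vartheta$ almost everywhere on $\{\vartheta>0\}$. Every complete solution therefore satisfies $\limsup_{t\to\infty}\sin\vartheta\le\rho$ and reaches $\mathcal A_\rho$. This proves statement 2.

Outside $\mathcal A_\rho$ we have $\sin\vartheta>2\rho$, and hence
$$|\omega|=|\Pi(r)y|\le\sin\vartheta+\rho\le3(\sin\vartheta-\rho)\le-3\dot\vartheta.$$
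So a solution that stays outside $\mathcal A_\rho$ has travel at most $3\pi/2$ in $R_*$. Since $a=\rho/\nu$, statement 3 follows. The estimates in $R_0$ and $R_*$ hold in every mode, which justifies Remark 3. ∎

*Proof of Proposition 1.* Take $s=1$, $F_1=\mathbb R^{n+1}$ and $\mathbb Q=\{-1,1\}$. In (10), replace $B_{1,q}\sigma(\xi_1)$ by the constant vector $qr$, so that $L_{1,q}(\xi)=(r^\top\xi+q)^2$. We may assume that $C_0$ was chosen so that (14) holds for this family too.

Apart from (14) and evenness, the form of $L_{j,q}$ was used only in Lemma 4(b). There we now have $\max_pL_{1,p}\ge1$, the added vector $qr$ still lies in $F_0$ and has norm one, and no active index $i\ge1$ exists. Lemma 4 therefore remains valid, and the rest of the proof applies with $s=1$. ∎

### C. Proof of Proposition 2

The warp in (12) rotates only the $M$-invariant plane spanned by $r$ and $u_q$. Hence
$$U^{\rm w}(y,q)-y^\top My=(u_q^\top Mu_q)\Big[\big(u_q^\top y\cos\theta(y)+r^\top y\sin\theta(y)\big)^2-(u_q^\top y)^2\Big].$$
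It follows that
$$\kappa(y,q)=-2\gamma\,\Pi(y)My\qquad\text{whenever }r^\top y=u_q^\top y=0.\tag{18}$$

Suppose that the controller tolerates $\rho$ and that $n\ge10^5\rho^{-5}$. Put $m=\lceil64\rho^{-2}\rceil$ and $k=\lceil1024\rho^{-3}\rceil$, so that $mk\le n-4$. Let $\Delta=\lambda_{n-1}-\lambda_2$. Among $k$ disjoint blocks of $m$ consecutive indices in $\{3,\dots,n-2\}$, there is a block $S$ whose eigenvalues lie in an interval of length at most $\Delta/k$.

Let $\bar x=m^{-1/2}\sum_{i\in S}v_i$. This point lies in $r^\perp$, so by Lemma 3(1) some pair $(\bar x,q)$ is settled. Delete the $u_q$-component of $\bar x$ and normalize, obtaining $z$. By (1), $|z-\bar x|\le2/\sqrt m\le\rho/4$. Write
$$Mz=\lambda z+\zeta,\qquad\lambda=z^\top Mz\in[\lambda_2,\lambda_{n-1}],\qquad|\zeta|\le\Delta/k.$$
If $\Delta=0$, then (18) gives $\kappa(z,q)=0$, contrary to Lemma 3(1).

Assume $\Delta>0$. Either both $\lambda_1,\lambda_2$ or both $\lambda_{n-1},\lambda_n$ differ from $\lambda$ by at least $\Delta/2$. We can therefore choose $v\in\{v_1,v_2,v_{n-1},v_n\}$ orthogonal to $u_q$ whose eigenvalue $\lambda'$ satisfies $|\lambda'-\lambda|\ge\Delta/2$. With $b=\rho/8$, define the unit vectors
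$$y_\pm=\sqrt{1-b^2}\,z\pm bv.$$
They lie within $\rho/4$ of $z$, hence within $\rho/2$ of $\bar x$, so $(y_\pm,q)\in\mathcal F$. Since $y_\pm^\top My_\pm=\lambda+b^2(\lambda'-\lambda)$, equation (18) gives
$$\kappa(y_+,q)+\kappa(y_-,q)=4\gamma b^2\sqrt{1-b^2}\,(\lambda'-\lambda)\,X,\qquad X=z-\frac{\zeta}{b^2(\lambda'-\lambda)}.$$
By (1), the point $x=\hat X\in r^\perp$ satisfies $|x-z|\le4/(b^2k)\le\rho/4$. Thus $|y_\pm-x|\le\rho/2$.

Apply Lemma 3(2) at $x$ with the measurements $y_+,y_-$ and equal, sufficiently small values of $\tau_i$. The sum of the two feedback values is parallel to $x$, so the solution returns to $x$ after a positive time, staying within $\rho/2$ of $x$. Repeating this motion gives a complete $\rho$-solution that never reaches $\mathcal A_\rho$, a contradiction. Hence $n<10^5\rho^{-5}$. ∎

## References

[1] X. Tong and S. S. Cheng, "Global stabilization of antipodal points on $n$-sphere with application to attitude tracking," arXiv preprint, June 2023.

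[2] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conference*, 2006, pp. 3352–3357.

[3] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[4] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, no. 11, pp. 2555–2566, 2011.

[5] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "On path-lifting mechanisms and unwinding in quaternion-based attitude control," *IEEE Trans. Autom. Control*, vol. 58, no. 5, pp. 1179–1191, 2013.

[6] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, no. 1, pp. 63–70, 2000.

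[7] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Autom. Control*, vol. 58, no. 11, pp. 2730–2742, 2013.

[8] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," *IEEE Trans. Autom. Control*, vol. 62, no. 1, pp. 495–501, 2017.

[9] P. Casau, C. G. Mayhew, R. G. Sanfelice, and C. Silvestre, "Robust global exponential stabilization on the $n$-dimensional sphere with applications to trajectory tracking for quadrotors," *Automatica*, vol. 110, 108534, 2019.

[10] R. Montgomery and R. Sanfelice, "Hybrid control, Morse theory and Ivan Kupka," NSF Public Access Repository, no. 10594194.

[11] O. Hájek, "Discontinuous differential equations, I," *J. Differential Equations*, vol. 32, pp. 149–170, 1979.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, pp. 257–266, 1986.

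[13] D. Azagra, E. Le Gruyer, and C. Mudarra, "Kirszbraun's theorem via an explicit formula," arXiv:1810.10288, 2018.

[14] C. P. Dettmann, R. M. Jungers, and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369, 2020.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
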